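\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Multi-Agent Discrete Search for a Markovian Object:\\ Tight Approximability from Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Search for an object that moves according to a Markov chain is a convex problem when effort is divisible and detection is exponential, but many sensors spend their effort in whole looks. In this paper, we determine how well the problem with whole looks can be approximated. The agents have budgets, limited visibility and no false alarms, and one look detects with probability at most $\alpha$. Rounding the convex problem gives, in polynomial time, a fraction $(1-e^{-\alpha})/\alpha-\epsilon$ of the optimal detection probability. Our main result is that no constant above $(1-e^{-\alpha})/\alpha$ is achievable unless P${}={}$NP. The proof is a reduction from Unique Games, whose NP-hardness (Khot's conjecture, proved in a 2026 preprint) we use as a black box. The bound holds for every rational $\alpha\in(0,1]$, both for identical agents with disjoint fields of view and for the classical single searcher without path constraints. Under the same assumptions, we deduce that $1-1/e$ is the optimal ratio for interdicting one Markovian evader, and for influence maximization in the linear threshold model on weighted directed graphs.
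\end{abstract}

\section{Introduction}

Teams of sensors are used to find drifting vessels, missing persons and intruders in networks. In these applications the object moves while the search is under way. The planner must decide where and when to look, and effort is wasted if several looks cover the same possible trajectories.

The basic benchmark goes back to Koopman \cite{koopman}. If looks are placed at random, and the expected number of detections is $c$, then the object is found with probability about $1-e^{-c}$. Looks that never overlap find it with probability $c$, for $c\le1$. The value of planning lies between these two numbers.

The standard model of motion is a Markov chain. For divisible effort and exponential detection, Brown \cite{brown} solved the resulting convex problem. Much less is known for indivisible looks. Pollock \cite{pollock} studied two locations, Kan \cite{kan} treated special transition matrices, and Washburn \cite{washburn} gave necessary conditions for optimality. Current exact methods use integer programming \cite{lejeune}. The well-known hardness result of \cite{trummel} comes from constraints on the path of the searcher.

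Ding and Casta{\~n}{\'o}n \cite{ding} studied a stationary object and agents that each see part of the search space. They solved the problem exactly, by network flows, when detection depends only on the location. When it also depends on the agent, they obtained the ratio $1-1/e$ from submodular maximization over a matroid \cite{calinescu}. That argument applies equally to a moving object, but it makes no use of the Markov property. One would like to know whether this property allows a better guarantee.

For arbitrary distributions over trajectories, the problem contains maximum coverage, and tight bounds are known \cite{feige,barman}. Those reductions need the object to remember which trajectory it is on. A Markovian object forgets this whenever two trajectories meet. The same obstacle appears in network interdiction, where Gutfraind, Hagberg and Pan \cite{ghp} proved the ratio $1-1/e$ and asked for the approximability of the problem. Their ratio is optimal for mixtures of many chains \cite{johnson}. For a single chain, the lower bounds we know of are NP-hardness \cite{johnson} and APX-hardness \cite{desir,schoenebeck}.

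In this paper, we close this gap, given the NP-hardness of Unique Games \cite{khot,ugt}. For looks that detect with probability at most $\alpha$, the approximation threshold is
\[
\rho(\alpha)=\frac{1-e^{-\alpha}}{\alpha}.
\]
The algorithm combines known ingredients, and our contribution is the lower bound. We construct chains for which it is NP-hard to tell whether some schedule has almost no overlap, or no schedule does noticeably better than Koopman's formula. This holds even for identical agents whose fields of view are disjoint and of bounded size. It also holds for one searcher that sees every location.

Section \ref{sec:form} formulates the problem. Section \ref{sec:alg} relates it to random search and gives the algorithm. Section \ref{sec:hard} presents the lower bound, and Section \ref{sec:other} applies it to expected search time, interdiction and influence maximization. Section \ref{sec:concl} lists open questions. The proofs are in the appendix.

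\section{Formulation of the multi-agent search problem for a moving object}
\label{sec:form}

An object occupies a location $k_t\in\{1,\dots,K\}$ in period $t=1,\dots,T$. The sequence $(k_t)$ is a time-homogeneous Markov chain with a known initial distribution and transition matrix. There are $M$ agents. Agent $m$ has a budget of $N_m\ge1$ looks, and $N=\sum_mN_m$.

A set $\mathcal A$ lists the triples $(m,k,t)$ such that agent $m$ may look at location $k$ in period $t$. Every agent appears in some triple. If the object is there, the look detects it with probability $\alpha_{mkt}$, independently of all other looks. There are no false alarms. All data are rational, and $T$ and $N$ count toward the input size.

Until the object is found, every observation is negative, so nothing is lost by fixing the schedule in advance. The problem is to choose integers $x_{mkt}\ge0$, for $(m,k,t)\in\mathcal A$, to
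\begin{align}
\text{maximize}\quad&\Phi(\boldsymbol x)=1-\E\prod_{\substack{(m,k,t)\in\mathcal A\\k=k_t}}(1-\alpha_{mkt})^{x_{mkt}}\notag\\
\text{subject to}\quad&\sum_{k,t}x_{mkt}=N_m,\quad\forall m.\label{eq:budget}
\end{align}
Here $0^0=1$. Denote the optimal value by $\OPT$. The expectation of a product with one factor per period can be computed by the usual forward recursion, so $\Phi$ is computable in polynomial time.

The model of \cite{ding} is the case where the object never moves. The \emph{classical problem} has one searcher that looks at any one location in each period. It is the case of $T$ agents with unit budgets, where agent $t$ sees every location in period $t$ only.

\section{A random search interpretation and an approximation algorithm}
\label{sec:alg}

For real efforts $\boldsymbol z\ge0$ satisfying \eqref{eq:budget}, apply Koopman's formula to each trajectory:
\[
G(\boldsymbol z)=1-\E\exp\Big(-\sum_{(m,k,t)\in\mathcal A:\,k=k_t}\alpha_{mkt}z_{mkt}\Big).
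\]
This is the concave objective of \cite{brown}. We also extend $\Phi$ to real efforts, by interpolating each factor $(1-\alpha_{mkt})^{z}$ linearly between consecutive integers $z$.

\vspace{6pt}
\noindent\underline{Algorithm}

\noindent\textbf{Initialization:} Let $b=\max_{\mathcal A}\alpha_{mkt}\Pr(k_t=k)$. If $b=0$, return any schedule.

\noindent\textbf{Step 1:} Find a feasible rational $\boldsymbol z$ that maximizes $G$ to within $\epsilon b$.

\noindent\textbf{Step 2:} While some agent has two non-integer efforts, transfer effort between them until one becomes an integer. Of the two directions, use the one that ends with the larger $\Phi$.

\noindent\textbf{Output:} The resulting schedule.
\vspace{6pt}

\begin{theorem}\label{thm:alg}
Suppose that all $\alpha_{mkt}\le\alpha$, where $0<\alpha\le1$. The algorithm runs in time polynomial in the input size and $1/\epsilon$. It returns a schedule with $\Phi(\boldsymbol x)\ge(\rho(\alpha)-\epsilon)\OPT$.
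\end{theorem}

Step 2 is pipage rounding \cite{ageev}. An exponential surrogate of this kind is used in \cite{dughmi}, and the constant $\rho(\alpha)$ appears for general set systems in \cite{barman}.

\section{Hardness of improving on random search}
\label{sec:hard}

A Unique Games instance is a bipartite multigraph $(U,V,\mathcal E)$ with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labeling $\ell:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The value of the instance is the largest fraction of edges that one labeling satisfies. Edge weights, if present, can be replaced by parallel edges at an arbitrarily small loss. We use the following statement.

\vspace{4pt}
\noindent\textbf{(UG)} \emph{For every $\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish instances of value at least $1-\delta$ from instances of value at most $\delta$.}
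\vspace{4pt}

It was conjectured by Khot \cite{khot} and is the main theorem of the preprint \cite{ugt}. We use only the statement, so our lower bounds can also be read as conditional on Khot's conjecture.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in(0,1]$ and $\epsilon>0$. Given (UG), it is NP-hard to distinguish
\[
\OPT\ge\alpha-\epsilon\quad\text{from}\quad\OPT\le1-e^{-\alpha}+\epsilon
\]
when every look has detection probability $\alpha$. This holds in each of the following cases:
\begin{itemize}
\item[(a)] The agents have fixed, disjoint fields of view. The horizon, the budgets and the sizes of the fields are bounded by constants that depend only on $\epsilon$.
\item[(b)] One agent sees all locations and may divide its budget freely among the periods. Each location can be occupied in only one period.
\item[(c)] The classical problem.
\end{itemize}
Hence, unless P${}={}$NP, no polynomial-time algorithm guarantees a constant fraction of $\OPT$ larger than $\rho(\alpha)$ in any of these cases.
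\end{theorem}

\subsection{Parameters and random constraints}

Choose $\theta\le\min(\epsilon/6,1/2)$ with $1/\theta$ a positive integer. Set
\[
L=\theta^{-2},\qquad J=16L\theta^{-4},\qquad C(d)=\big(96\,d\,(9L)^d\big)^2 .
\]
Starting from $d_1=1$, define for $j=1,\dots,J$
\begin{equation}\label{eq:scales}
q_j=\frac{\theta}{2JC(d_j)},\qquad d_{j+1}=\frac{J}{q_j}.
\end{equation}
The $d_j$ are increasing integers and the $q_j$ decrease. Finally, let
\[
T=\sum_{j=1}^J\frac{L}{\theta Jq_j},\quad w_j=\frac{L}{JTq_j},\quad \zeta=\min\Big(\frac\theta T,\frac{q_J}{d_J}\Big).
\]
Then $T$ is an integer, and
\begin{equation}\label{eq:sums}
\sum_{j=1}^Jw_j=\theta,\qquad\sum_{j=1}^Jw_jq_j=\frac LT,\qquad d_j\zeta\le q_j .
\end{equation}
Put $w_0=1-\theta$ and $q_0=0$. None of these numbers depends on $R$.

Take an instance from (UG) with $\delta=\zeta/2$. Draw a uniform edge $e=(u,v)$, then a uniform edge $e'=(u,v')$ at $u$, and let $\pi=\pi_{e'}^{-1}\pi_e$. We call $(v,v',\pi)$ a \emph{random constraint}. Both $v$ and $v'$ have the law $\mu(v)=\deg(v)/|\mathcal E|$.

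If the value is at least $1-\delta$, a union bound gives
\begin{equation}\tag{Y}
\Pr[\pi(\ell(v))=\ell(v')]\ge1-\zeta\quad\text{for some }\ell .
\end{equation}
If the value is at most $\delta$, then
\begin{equation}\tag{N}
\Pr[\pi(\ell(v))=\ell'(v')]\le\zeta\quad\text{for all }\ell,\ell' .
\end{equation}
To see (N), label $V$ by $\ell'$, and label each $u$ by $\pi_e(\ell(v))$ for a random edge $e=(u,v)$ at $u$. The probability in (N) is the expected fraction of satisfied edges.

\subsection{The motion of the object}

The object carries a vertex $v_t\in V$ and a vector $Y_t\in\Z_L^R$, which we view as $R$ dials with $L$ positions each. Initially $v_1$ has law $\mu$, and $Y_1$ is uniform and independent of $v_1$. Period $t$ has four steps, each using fresh randomness.
\begin{enumerate}
\item Draw a type $j_t\in\{0,\dots,J\}$ with probabilities $w_j$.
\item Advance each dial by one position, independently with probability $q_{j_t}$. Call the result $Y'_t$.
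\item Reset each dial to a uniform position, independently with probability $\theta/T$.
\item Draw a random constraint $(v,v',\pi)$ conditioned on $v=v_t$. Set $v_{t+1}=v'$, and move each dial $i$ to coordinate $\pi(i)$. The result is $Y_{t+1}$.
\end{enumerate}
Each of steps 2, 3 and 4 preserves the law $\mu\times\text{uniform}$. The \emph{cell} of the object in period $t$ is $(t,j_t,v_t,Y_t,Y'_t)$, and the cells form a Markov chain. A cell is \emph{exposed} if $j_t\ge1$ and \emph{hidden} otherwise. In the final instance, hidden cells are spread over so many locations that looking at them is almost useless.

Given a labeling $\ell$, call an exposed cell $(t,j,v,y,y')$ \emph{marked} if $y_{\ell(v)}=0$ and $y'_{\ell(v)}=1$. A good labeling follows a single dial. This dial makes about one revolution, so it passes from $0$ to $1$ about once.

\begin{lemma}\label{lem:yes}
For every $\ell$, $t$ and $v$, the cell in period $t$ is marked with conditional probability $1/T$ given $v_t=v$. If $\ell$ satisfies (Y), the object visits a marked cell with probability at least $1-3\theta$.
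\end{lemma}

\subsection{Comparison with random search}

A \emph{detection rule} is a function $f$ from cells to $[0,1]$ that vanishes on hidden cells. Write $f_t$ for its value at the cell occupied in period $t$. Its \emph{coverage} is $c=\sum_t\E f_t$. Define
\begin{align*}
g_t(v,y)&=\E\Big[\prod_{s>t}(1-f_s)\ \Big|\ v_t=v,\ Y'_t=y\Big],\\
\Delta_t&=g_t(v_t,Y'_t)-g_t(v_t,Y_t).
\end{align*}
Thus $g_t$ is the probability of escaping all later looks. A schedule avoids overlap by looking at transitions on which this probability jumps. The central lemma says that, under (N), such jumps almost never happen.

\begin{lemma}\label{lem:jumps}
Under (N), every detection rule satisfies $\sum_{t=1}^T\Pr(|\Delta_t|>\theta)\le2\theta$.
\end{lemma}

The proof splits $g_t$ by Fourier degree. Under (N), no dial has much influence on the low-degree part, so this part moves in small increments. The high-degree part can jump, but the resets limit its total energy. The scales \eqref{eq:scales} are so far apart that each degree is charged essentially by one type, which carries only a fraction $1/J$ of the motion.

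\begin{lemma}\label{lem:no}
Under (N), every detection rule of coverage $c$ satisfies
\[
1-\E\prod_{t=1}^T(1-f_t)\le1-e^{-c}+(3c+2)\theta .
\]
\end{lemma}

Theorem \ref{thm:hard} follows from Lemmas \ref{lem:yes} and \ref{lem:no} by dividing the cells into locations of suitable sizes.

Several devices in this construction come from earlier work. Decoding labels from low-degree influences is from \cite{kkmo}. Cyclic shifts on product spaces were used for vertex deletion problems in \cite{svensson,gl}. Drawing a noise rate from widely separated scales goes back to H{\aa}stad \cite{hastad}.

\section{Expected search time, interdiction and influence}
\label{sec:other}

Theorem \ref{thm:hard} has consequences for three other problems. The first is the classical problem with no deadline, in which one minimizes the expected time to detection \cite{pollock}.

The second is \emph{single-evader interdiction} \cite{ghp}. One places perfect sensors at $N$ states of a Markov chain, other than an absorbing target. The goal is to maximize the probability that the chain meets a sensor before it reaches the target.

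The third is \emph{influence maximization in the linear threshold model} \cite{kkt}. A directed graph has nonnegative arc weights, and the weights entering each vertex sum to at most one. Each vertex has an independent uniform threshold in $[0,1]$, and becomes active when the weight from its active in-neighbors reaches that threshold. One chooses $N$ initially active seeds to maximize the expected final number of active vertices.

For the last two problems, the greedy algorithm achieves $1-1/e$, up to an arbitrarily small sampling error \cite{ghp,kkt}. For the linear threshold model, the strongest earlier lower bound we know of is APX-hardness \cite{schoenebeck}.

\begin{corollary}\label{cor}
Given (UG), the following tasks are NP-hard:
\begin{itemize}
\item[(i)] approximating the minimum expected detection time within any constant factor, even with perfect detection;
\item[(ii)] approximating single-evader interdiction within any constant larger than $1-1/e$;
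\item[(iii)] approximating linear threshold influence maximization within any constant larger than $1-1/e$, even on weighted directed acyclic graphs.
\end{itemize}
\end{corollary}

\section{Conclusion}
\label{sec:concl}

We studied multi-agent search without false alarms for a Markovian object. Given the hardness of Unique Games and P${}\ne{}$NP, the approximation threshold is $(1-e^{-\alpha})/\alpha$, where $\alpha$ bounds the detection probability of one look. Solving the divisible-effort problem and rounding it therefore has the best possible worst-case guarantee.

The hard chains are high-dimensional, and the constants in the reduction are very large. The result does not exclude better algorithms for local motion in the plane, or for short horizons. It would be interesting to find the threshold for each fixed $T$. Our construction also needs motion, so it gives no lower bound for the stationary problem of \cite{ding} with agent-dependent detection.

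\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{thm:alg}:}

A single look achieves $b$, so $b\le\OPT$. If $b=0$, every schedule has value zero. Otherwise $\log(1/b)$ is polynomial in the input size. The function $G$ is concave, has partial derivatives in $[0,1]$ on the feasible set, and can be evaluated to any precision by the forward recursion. The feasible set is a product of simplices. Hence Step 1 takes polynomial time by the ellipsoid method \cite{gls}.

By concavity, $1-e^{-a}\ge\rho(\alpha)a$ for $0\le a\le\alpha$. For $a_1,\dots,a_n\in[0,\alpha]$, telescoping gives
\begin{align*}
1-e^{-\sum_ia_i}&=\sum_i(1-e^{-a_i})\prod_{l<i}e^{-a_l}\\
&\ge\rho(\alpha)\sum_ia_i\prod_{l<i}(1-a_l)\\
&=\rho(\alpha)\Big(1-\prod_i(1-a_i)\Big).
\end{align*}
Apply this on each trajectory to the looks of an optimal schedule. We obtain $\max G\ge\rho(\alpha)\OPT$, so Step 1 ends with $G(\boldsymbol z)\ge(\rho(\alpha)-\epsilon)\OPT$. Moreover $\Phi(\boldsymbol z)\ge G(\boldsymbol z)$, since $(1-a)^n(1-as)\le e^{-a(n+s)}$ for integers $n\ge0$ and $a,s\in[0,1]$.

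Budgets are integers, so an agent with one non-integer effort has at least two. Transfer an amount $s$ between them, keeping both in their unit intervals. On each trajectory, the product in $\Phi$ is a nonnegative constant times at most two affine functions of $s$, one nonincreasing and one nondecreasing. This product is concave in $s$. Hence $\Phi$ is convex in $s$, and one endpoint does not decrease it. Each transfer makes another effort an integer, so there are at most $|\mathcal A|$ transfers. \done

\vspace{8pt}
\noindent{\bf Proof of Lemma \ref{lem:yes}:}

Given $v_t=v$, dial $\ell(v)$ is at $0$ with probability $1/L$. By \eqref{eq:sums}, it then advances with probability $L/T$. This proves the first claim.

Follow the dial that starts in coordinate $\ell(v_1)$. Each constraint used in step 4 has the law of a random constraint. So, except with probability $T\zeta\le\theta$, this dial is in coordinate $\ell(v_t)$ in every period $t$. The probability that it is ever reset is at most $\theta$.

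Its number of advances $B$ is binomial with parameters $T$ and $L/T$, and is independent of its initial position. Without resets, it first passes from $0$ to $1$ at its $n$th advance, where $n$ is determined by the initial position and is uniform on $\{1,\dots,L\}$. Since $\E B=L$,
\[
\Pr(n>B)=\frac{\E(L-B)_+}{L}\le\frac{\sqrt{\operatorname{Var}B}}{L}\le\frac1{\sqrt L}=\theta .
\]
Outside these three bad events, the object visits a marked cell. \done

\vspace{8pt}
\noindent{\bf Fourier notation and a fourth moment bound:}

Write a real function on $\Z_L^R$ as $g=\sum_a\hat g(a)\chi_a$, where $\chi_a$, $a\in\Z_L^R$, are the characters. Norms refer to the uniform measure. Let $|a|$ be the number of nonzero coordinates of $a$. The functions $g^{\le d}$ and $g^{>d}$ keep the terms with $|a|\le d$ and $|a|>d$, respectively, and both are real. We say that $g$ has degree at most $d$ if $g=g^{\le d}$. Put
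\[
\Inf_i(g)=\sum_{a:\,a_i\ne0}|\hat g(a)|^2 .
\]
Then $\sum_i\Inf_i(g^{\le d})\le d\|g\|_2^2$. We use the standard hypercontractive inequality \cite[Ch.~10]{odonnell}: if $g$ has degree at most $d$, then
\begin{equation}\label{eq:hyper}
\|g\|_4\le H\|g\|_2,\qquad H=(9L)^{d/4}.
\end{equation}

\noindent\textbf{Claim.} \emph{Let $g$ be real, with degree at most $d$ for some $d\ge1$, with $\|g\|_2\le1$, and with $\tau=\max_i\Inf_i(g)$. Let $Y$ be uniform. Let $\xi\in\{0,1\}^R$ be independent of $Y$, with independent coordinates of mean $q\le1/2$. Then}
\begin{equation}\label{eq:fourth}
\E\big(g(Y+\xi)-g(Y)\big)^4\le C(d)\,(q^2+q\tau).
\end{equation}

To prove this, let the coordinates of $\xi$ have mean $u\in[0,q]$. Put $Z=g(Y+\xi)-g(Y)$ and $F(u)=\E Z^4$. Define
\[
\partial_ig(y)=g(y+e_i)-g(y),\qquad\beta_i=\partial_ig(Y+\xi),
\]
where $e_i$ is the $i$th unit vector, and let $S=\{i:\xi_i=0\}$. Differentiating the product measure of $\xi$ gives
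\begin{align*}
(1-u)F'(u)&=\E\sum_{i\in S}\big[(Z+\beta_i)^4-Z^4\big]\\
&\le\E\Big[4Z^3\sum_{i\in S}\beta_i+8Z^2\sum_i\beta_i^2+3\sum_i\beta_i^4\Big].
\end{align*}
The second line uses $4Z\beta^3\le2Z^2\beta^2+2\beta^4$.

The operator $\partial_i$ multiplies $\hat g(a)$ by a number of modulus at most $2$, and this number is zero if $a_i=0$. Hence $\|\partial_ig\|_2^2\le4\Inf_i(g)$, and $\|\sum_{i\in S}\partial_ig\|_2\le2d$ for every fixed $S$. The vector $Y+\xi$ is uniform and independent of $\xi$. So \eqref{eq:hyper} yields
\begin{gather*}
\|Z\|_4\le2H,\qquad\Big\|\sum_{i\in S}\beta_i\Big\|_4\le2dH,\\
\sum_i\|\beta_i\|_4^2\le4dH^2,\qquad\sum_i\|\beta_i\|_4^4\le16dH^4\tau .
\end{gather*}
By H\"older's inequality, the three terms above are at most $16dH^2\sqrt F$, $32dH^2\sqrt F$ and $48dH^4\tau$. Since $u\le1/2$, we get $F'\le\Gamma(\sqrt F+\tau)$ with $\Gamma=96dH^4$.

Let $F^*$ be the maximum of $F$ on $[0,q]$. As $F(0)=0$,
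\[
F^*\le\Gamma q(\sqrt{F^*}+\tau)\le\tfrac12F^*+\tfrac12\Gamma^2q^2+\Gamma q\tau .
\]
Thus $F^*\le\Gamma^2(q^2+q\tau)$, and $\Gamma^2=C(d)$. \done

\vspace{8pt}
\noindent{\bf Proof of Lemma \ref{lem:jumps}:}

For functions of $(v,y)$, norms refer to $\mu\times\text{uniform}$, and Fourier notation refers to $y$ with $v$ fixed. Let $h_{T+1}=1$ and
\[
h_t(v,y)=\E\Big[\prod_{s\ge t}(1-f_s)\ \Big|\ v_t=v,\ Y_t=y\Big].
\]
Let $\mathsf N$ and $\mathsf U$ be the operators that average over steps 3 and 4 of the motion. The operator $\mathsf N$ multiplies the coefficient at $a$ by $(1-\theta/T)^{|a|}$. Also $(\mathsf Uh)(v,y)=\E[h(v',\pi y)\mid v]$, where $(\pi y)_{\pi(i)}=y_i$. By the Markov property, $g_t=\mathsf N\mathsf Uh_{t+1}$ and
\begin{equation}\label{eq:back}
h_t(v,y)=\E[(1-f_t)g_t(v,Y'_t)\mid v_t=v,Y_t=y].
\end{equation}
All these functions take values in $[0,1]$.

\emph{1) Total energy.} Put $I_t=\E_v\sum_a|a|\,|\hat g_t(v,a)|^2$. Jensen's inequality, the invariance of $\mu\times\text{uniform}$ and \eqref{eq:back} give $\|h_t\|_2\le\|g_t\|_2$ and $\|\mathsf Uh_{t+1}\|_2\le\|h_{t+1}\|_2$. Since $(1-\theta/T)^{-2n}\ge1+2n\theta/T$,
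\[
\frac{2\theta}TI_t\le\|\mathsf Uh_{t+1}\|_2^2-\|g_t\|_2^2\le\|h_{t+1}\|_2^2-\|h_t\|_2^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:energy}
\sum_tI_t\le\frac{T}{2\theta}.
\end{equation}

\emph{2) Small influences.} Fix $t$ and $d\ge1$. Let $\ell(v)$ be an index that maximizes $\Inf_i(g_t^{\le d}(v,\cdot))$, and call the maximum $\tau_v$. Put $\lambda_{v,i}=\Inf_i(h_{t+1}^{\le d}(v,\cdot))$. Influences are convex functions and are not increased by $\mathsf N$. Therefore
\[
\tau_v\le\E[\lambda_{v',\pi(\ell(v))}\mid v].
\]
Since $\sum_i\lambda_{v,i}\le d$, there is a random labeling $\ell'$ with $\Pr(\ell'(v)=i)\ge\lambda_{v,i}/d$ for all $v$ and $i$. By (N),
\begin{equation}\label{eq:inf}
\E_v\tau_v\le d\,\Pr[\pi(\ell(v))=\ell'(v')]\le d\zeta .
\end{equation}

\emph{3) Low degrees.} If $j_t=0$, then $\Delta_t=0$. Conditionally on $j_t=j\ge1$, write $\Delta_t=\Delta^{\rm lo}_{tj}+\Delta^{\rm hi}_{tj}$, where the two terms are the increments of $g_t^{\le d_j}$ and $g_t^{>d_j}$. Probabilities and moments of these terms are conditional on $j_t=j$, which is independent of $(v_t,Y_t)$.

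Apply \eqref{eq:fourth} for each $v$, and then use \eqref{eq:inf} and $d_j\zeta\le q_j$. This gives $\E(\Delta^{\rm lo}_{tj})^4\le2C(d_j)q_j^2$. By Markov's inequality,
\begin{align*}
\sum_{t,j}w_j\Pr\big(|\Delta^{\rm lo}_{tj}|>\tfrac\theta2\big)
&\le\frac{16T}{\theta^4}\sum_j2w_jC(d_j)q_j^2\\
&=\frac{16L}{J\theta^4}\sum_j2C(d_j)q_j=\theta .
\end{align*}

\emph{4) High degrees.} Let $\xi=Y'_t-Y_t$. We have $\chi_a(\xi)=1$ unless a dial in the support of $a$ advances. By Parseval's identity,
\[
\E(\Delta^{\rm hi}_{tj})^2\le4\,\E_v\sum_{|a|>d_j}|\hat g_t(v,a)|^2\min(1,|a|q_j).
\]
For every integer $n\ge1$, we claim that
\begin{equation}\label{eq:bands}
\sum_{1\le j\le J:\ d_j<n}w_j\min(1,nq_j)\le\frac{2Ln}{JT}.
\end{equation}
The largest index in the sum contributes at most $w_jnq_j=Ln/(JT)$. Every other index in the sum has $n>d_{j+1}=J/q_j$, and so contributes at most $w_j<Ln/(J^2T)$. There are fewer than $J$ of them, which proves \eqref{eq:bands}.

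Markov's inequality, \eqref{eq:bands} and \eqref{eq:energy} now give
\[
\sum_{t,j}w_j\Pr\big(|\Delta^{\rm hi}_{tj}|>\tfrac\theta2\big)
\le\frac{16}{\theta^2}\cdot\frac{2L}{JT}\sum_tI_t\le\frac{16L}{J\theta^3}=\theta .
\]
Adding the bounds from parts 3 and 4 proves the lemma. \done

\vspace{8pt}
\noindent{\bf Proof of Lemma \ref{lem:no}:}

Let $r_t=\E[f_t\mid v_t,Y_t]$. Since $f$ vanishes on hidden cells, \eqref{eq:sums} gives $0\le r_t\le\theta$. We replace $f_t$ by $r_t$ one period at a time. Put
\[
W_t=\prod_{s<t}(1-r_s),\qquad A_t=\E[W_t\,h_t(v_t,Y_t)].
\]
Then $A_1=\E\prod_t(1-f_t)$ and $A_{T+1}=\E\prod_t(1-r_t)$. By the Markov property and \eqref{eq:back},
\begin{align*}
A_{t+1}-A_t&=\E[W_t(f_t-r_t)\,g_t(v_t,Y'_t)]\\
&=\E[W_t(f_t-r_t)\Delta_t].
\end{align*}
The second equality holds because $f_t-r_t$ has mean zero given the history up to $(v_t,Y_t)$, and this history determines $W_t$ and $g_t(v_t,Y_t)$.

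Each of $W_t$, $|f_t-r_t|$ and $|\Delta_t|$ is at most one, and $\E|f_t-r_t|\le2\E f_t$. Hence
\[
|A_{t+1}-A_t|\le2\theta\,\E f_t+\Pr(|\Delta_t|>\theta).
\]
By Lemma \ref{lem:jumps}, $A_1\ge A_{T+1}-2\theta c-2\theta$.

Finally, $0\le e^{-r}-(1-r)\le\theta r$ for $0\le r\le\theta$. Therefore
\[
\prod_t(1-r_t)\ge e^{-\sum_tr_t}-\theta\sum_tr_t .
\]
Since $\E\sum_tr_t=c$, Jensen's inequality gives $A_{T+1}\ge e^{-c}-\theta c$. \done

\vspace{8pt}
\noindent{\bf Proof of Theorem \ref{thm:hard}:}

\emph{Locations.} Let $p(j,y,y')$ be the probability that $(j_t,Y_t,Y'_t)=(j,y,y')$ given $v_t$. It is rational and depends on neither $t$ nor $v_t$. Let $D$ be a common denominator of these probabilities. It depends only on $\epsilon$.

We divide each cell $(t,j,v,y,y')$ into locations. For each edge $e$ at $v$, create $Dp(j,y,y')$ locations if $j\ge1$, and $Dp(j,y,y')/\theta$ locations if $j=0$. Say that these locations belong to $e$ and to layer $t$. They inherit the terms exposed, hidden and marked from their cell.

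On entering a cell, the object chooses one of its locations uniformly, using fresh randomness. Locations in layer $T$ are absorbing. This defines a time-homogeneous Markov chain, which can be written down in polynomial time. At most $TD/\theta$ locations belong to each edge.

Let $N=D|\mathcal E|$. In the period of its layer, each exposed location is occupied with probability $1/N$, and each hidden location with probability $\theta/N$. By Lemma \ref{lem:yes}, any labeling marks exactly $D/T$ locations for each edge and each layer.

\emph{Agents.} For (a), use one agent for each edge. It sees the locations that belong to that edge and has budget $D$. For (b), use one agent with budget $N$.

For (c), let $n=N/T$. Replace each location by a directed path of $n$ copies, which the object traverses before making its next transition. The horizon becomes $N$, and the searcher has $n$ looks during each layer.

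\emph{Case (Y).} Look once at each marked location, in the period of its layer. This is feasible in (a) and (b). In (c), use the $s$th look of a layer on the $s$th copy of its $s$th marked location. By Lemma \ref{lem:yes},
\[
\OPT\ge\alpha(1-3\theta)\ge\alpha-\epsilon .
\]

\emph{Case (N).} In all three cases a schedule has $N$ looks. Deleting those at hidden locations lowers its value by at most $N\cdot\theta/N=\theta$.

For an exposed location $k$, let $u_k$ count the looks at $k$, or at its copies, in periods when the object can be there. Define $f$ on an exposed cell as the average of $1-(1-\alpha)^{u_k}$ over its locations, and let $f=0$ on hidden cells. Given the sequence of cells, the locations are independent and uniform. So the remaining looks have value $1-\E\prod_t(1-f_t)$. The coverage is
\[
c=\sum_k\frac{1-(1-\alpha)^{u_k}}N\le\frac\alpha N\sum_ku_k\le\alpha\le1 .
\]
Lemma \ref{lem:no} gives $\OPT\le1-e^{-\alpha}+6\theta\le1-e^{-\alpha}+\epsilon$.

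For the last assertion, let $\rho'>\rho(\alpha)$, and choose $\epsilon$ with $\rho'(\alpha-\epsilon)>1-e^{-\alpha}+\epsilon$. Evaluating the schedule returned by a $\rho'$-approximation algorithm then separates the two cases. \done

\vspace{8pt}
\noindent{\bf Proof of Corollary \ref{cor}:}

Take $\alpha=1$, and let $1/\epsilon$ be a large integer. The two cases of Theorem \ref{thm:hard} are then $\OPT\ge1-\epsilon$ and $\OPT\le1-1/e+\epsilon$.

(i) Use instance (c). After period $N$, send the object to $N/\epsilon$ new locations, among which it is redrawn uniformly in every period. From then on, the least expected remaining search time is $N/\epsilon$. The optimal expected time is therefore at most $2N$ in the first case, and at least $(1/e-\epsilon)N/\epsilon$ in the second. The ratio is unbounded as $\epsilon\to0$.

(ii) Use instance (b), and send layer $T$ to a new absorbing target. Each location can be visited in only one period, so placing a sensor there is the same as looking there in that period.

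(iii) We use the live-arc description of the model \cite{kkt}. Each vertex independently selects at most one entering arc, with probabilities equal to the weights. The final active set is distributed as the set of vertices reachable from the seeds along selected arcs.

Take the $K$ locations of instance (b) as vertices. For each transition $k\to k'$ between consecutive layers, add an arc from $k'$ to $k$ whose weight is the transition probability. Add $Q=(K+N)/\epsilon$ extra vertices. Each of them receives an arc from every location $k$ in layer $1$, with weight $\Pr(k_1=k)$. The graph is acyclic.

Tracing selected arcs backward from an extra vertex produces a trajectory with the law of the chain. Suppose that the chain meets the seed set with probability $\phi$. Then each extra vertex that is not a seed becomes active with probability exactly $\phi$. So the expected number of active vertices lies between $Q\phi$ and $Q\phi+K+N=Q(\phi+\epsilon)$. The optimum is at least $(1-\epsilon)Q$ in the first case, and at most $(1-1/e+2\epsilon)Q$ in the second. \done

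\end{document}
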